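\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{An elementary proof of the oscillation condition for inter-coupled negative cyclic feedback oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks of identical negative cyclic feedback loops, coupled by the diffusion of one reactant, are a basic model of cellular rhythms. Wang, Hori, Hara, and Doyle showed that such a network oscillates when an explicit number $R$ exceeds one. Their proof rests on a general oscillation theorem and a graphical stability criterion. We give a short proof that needs neither. First we show that if $R>1$, then all solutions are bounded and, from almost every initial state, the end product of at least one loop fails to converge. The coupling need not be symmetric or connected. Then, for symmetric connected coupling, we recover their harmonic balance estimate of the period of synchronized oscillations. An example shows that their separate condition for synchronization is not necessary as stated.
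\end{abstract}

\section{Introduction}

Many cellular clocks are modeled by a chain of reactions whose last product represses the first step. In a tissue these chains exchange molecules, and one would like to tell from the biochemical parameters whether the population oscillates. Wang, Hori, Hara, and Doyle gave an explicit sufficient condition, first for chains of length three \cite{wang12} and then for longer chains \cite[Theorem~1]{wang14}. They also estimated the collective period by harmonic balance.

The proof in \cite{wang14} decomposes the network into modes and then calls on three outside results. Boundedness is referred to \cite{samad}, and instability of the equilibrium is read off from the graphical analysis in \cite{hori}. The passage from instability to oscillation of almost every solution is taken from \cite{pogromsky}. This last step carries most of the difficulty. It uses a topological conjugacy with the linearized system, together with an extension to non-hyperbolic equilibria, which do occur in these networks. The standard tool that covers such equilibria is the center-stable manifold theorem \cite[Theorem~5.1]{hps}. Recent non-convergence proofs in more general settings also construct invariant graphs, by the graph transform \cite{musat} or the Lyapunov--Perron method \cite{qiu}.

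This paper proves the oscillation theorem directly. The key observation is that the initial states whose solutions stay near the equilibrium meet each line in a certain direction at most once, so they form a null set. The proof simplifies that of \cite{wang14} in the following ways: 1) one linear matrix equation replaces the construction of a conjugacy or an invariant manifold, and hyperbolicity plays no role; 2) one evaluation of a logarithmic derivative replaces the graphical analysis; 3) boundedness follows from variation of constants; 4) the network is not diagonalized, so the theorem holds for arbitrary nonnegative coupling strengths. Only basic linear algebra, basic facts on differential equations, and Fubini's theorem are assumed.

The ingredients are classical. The shifted matrix equation goes back to Lyapunov's proof of instability by linearization (cf. \cite[Ch.~4]{khalil}). Indefinite quadratic forms in the difference of two solutions are used by Smith \cite{smith}, Zgliczy\'nski \cite{zgliczynski}, and Forni and Sepulchre \cite{forni}. The logarithmic derivative computation is the one behind the Gauss--Lucas theorem and the monotone phase of stable polynomials (cf. \cite{barkovsky}). Uniqueness of the equilibrium is obtained by shortening the argument in \cite{wang14}. Our contribution is to assemble these into a short and complete proof.

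\section{Model description}

\subsection{The model of interconnected oscillators}

We use the dimensionless model of \cite{wang14}. There are $N$ loops, each of length $M\geq 3$. The concentration of product $m$ in loop $i$ is $x_{m,i}$, and one product $k$, with $2\leq k\leq M$, diffuses. With $X_m=[x_{m,1}\ \ldots\ x_{m,N}]^T$, the dynamics is
\begin{equation}\label{eq:net}
\left\{
\begin{aligned}
dX_1/dt&=\vec f(X_M)-b_1X_1\\
dX_m/dt&=X_{m-1}-b_mX_m,\quad 2\leq m\leq M,\ m\neq k\\
dX_k/dt&=X_{k-1}-b_kX_k-AX_k
\end{aligned}
\right.
\end{equation}
Here $b_m>0$, and $\vec f$ applies $f(x)=1/(1+x^p)$, with $p>0$, to each entry. The matrix $A$ is given by
\begin{equation}\label{eq:A}
(Ay)_i=\sum_{l\neq i}a_{i,l}(y_i-y_l),\qquad a_{i,l}\geq 0.
\end{equation}
Thus $A\vec 1=0$, where $\vec 1=[1\ \ldots\ 1]^T$. The full state is denoted by $X\in\mathbb R^{MN}$, and initial states are nonnegative.

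\subsection{The constants of a single oscillator}

Let $j=\sqrt{-1}$ and
\[
q(s)\triangleq\prod_{m=1}^M(s+b_m),\qquad B\triangleq q(0).
\]
The function $f(x)-Bx$ is strictly decreasing and has a unique zero $x_0>0$. Since $f'(x)=-pf(x)(1-f(x))/x$, we have
\begin{equation}\label{eq:sigma}
\sigma\triangleq-f'(x_0)=pB(1-Bx_0).
\end{equation}
Because $M\geq3$, there is a unique $\mu>0$ with
\begin{equation}\label{eq:mu}
\sum_{m=1}^M\arctan(\mu/b_m)=\pi .
\end{equation}
The left hand side is the argument of $q(j\mu)$, so
\begin{equation}\label{eq:kappa}
q(j\mu)=-\kappa_0,\qquad \kappa_0\triangleq\prod_{m=1}^M\sqrt{\mu^2+b_m^2}>B.
\end{equation}

\section{Oscillation condition}

\subsection{Theoretical analysis of the oscillation condition}

As in \cite{wang14}, oscillation is understood in the sense of Yakubovich \cite{yakubovich}.

\begin{definition}\label{de:Y}
A system is Y-oscillatory if all its solutions are bounded for $t\geq0$ and, for almost every initial state, some component of the solution has different lower and upper limits as $t\to+\infty$.
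\end{definition}

The component may depend on the initial state (see Remark~\ref{re:index}). We need two lemmas. The first produces an unstable eigenvalue, and the second shows that one such eigenvalue is enough.

\begin{lemma}\label{le:root}
If $\kappa>\kappa_0$, then $q(s)+\kappa$ has a root with positive real part.
\end{lemma}

\begin{IEEEproof}
Let $\lambda_1,\ldots,\lambda_M$ be the roots. By (\ref{eq:kappa}), the logarithmic derivative of $q+\kappa$ at $j\mu$ is
\[
\sum_{m=1}^M\frac{1}{j\mu-\lambda_m}=\frac{q'(j\mu)}{\kappa-\kappa_0}
=-\frac{\kappa_0}{\kappa-\kappa_0}\sum_{m=1}^M\frac{1}{j\mu+b_m}.
\]
The right hand side has negative real part. Hence so does some term on the left, and for that term $\re\lambda_m>0$.
\end{IEEEproof}

\begin{lemma}\label{le:null}
Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$ and globally Lipschitz, with $F(X^*)=0$. Suppose that $J=DF(X^*)$ has an eigenvalue $\lambda$ with $\re\lambda>0$. Then the initial states from which the solution of $\dot X=F(X)$ tends to $X^*$ form a set of Lebesgue measure zero.
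\end{lemma}

\begin{IEEEproof}
The linear map $P\mapsto J^TP+PJ$ on real symmetric matrices has finitely many eigenvalues. Choose $\gamma\in(0,2\re\lambda)$ different from all of them. Then there is a real symmetric $P$ with
\begin{equation}\label{eq:lyap}
J^TP+PJ-\gamma P=I.
\end{equation}
If $Jv=\lambda v$ and $v\neq0$, then (\ref{eq:lyap}) gives $(2\re\lambda-\gamma)\,\bar v^TPv=\|v\|^2>0$. So $u^TPu>0$ for $u=\re v$ or for $u=\im v$.

By (\ref{eq:lyap}) and continuity, $DF^TP+P\,DF-\gamma P$ is positive definite on a closed ball $U$ centered at $X^*$. Let $S$ be the closed set of initial states whose solutions stay in $U$ for all $t\geq0$. For two such solutions $X$ and $Y$, put $d=X-Y$ and $V=d^TPd$. Since $U$ is convex,
\[
\dot V=\int_0^1 2\,d^TP\,DF(Y+\theta d)\,d\ \mathrm d\theta\ \geq\ \gamma V .
\]
Thus $V(t)\geq e^{\gamma t}V(0)$. But $V$ is bounded, so $V(0)\leq0$, and $d(0)$ cannot be a nonzero multiple of $u$. Therefore $S$ meets each line parallel to $u$ at most once, and it is a null set by Fubini's theorem.

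A solution that tends to $X^*$ lies in $S$ at some integer time $r\geq0$. So it starts in $\bigcup_{r\geq0}\varphi_{-r}(S)$, where $\varphi_t$ is the flow. This union is null because each $\varphi_{-r}$ is Lipschitz.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let the coupling strengths $a_{i,l}\geq0$ be arbitrary, and suppose that
\begin{equation}\label{eq:R}
R\triangleq\frac{pB(1-Bx_0)}{\kappa_0}>1 .
\end{equation}
Then the network (\ref{eq:net}) is Y-oscillatory. More precisely, every solution is nonnegative and bounded, and for almost every initial state there is an $i$ with
\[
\liminf_{t\to+\infty}x_{M,i}(t)<\limsup_{t\to+\infty}x_{M,i}(t).
\]
\end{theorem}

\begin{IEEEproof}
Condition (\ref{eq:R}) says that $\sigma>\kappa_0$, and it forces $p>1$ because $\kappa_0>B$. Setting $f(x)=1$ for $x<0$ therefore makes the right hand side $F$ of (\ref{eq:net}) a $C^1$, globally Lipschitz map on $\mathbb R^{MN}$. We proceed in three steps.

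\emph{Step I -- Boundedness.}
Write $F(X)=CX+E\vec f(X_M)$, where $E=[I\ 0\ \ldots\ 0]^T$. The matrix $C$ is block triangular, with diagonal blocks $-b_mI$ for $m\neq k$ and $-b_kI-A$. By Gershgorin's theorem the eigenvalues of these blocks have negative real parts, so $e^{Ct}$ decays exponentially. Also $e^{Ct}$ has nonnegative entries for $t\geq 0$, since the off-diagonal entries of $C$ are nonnegative. As $0<f\leq1$, the formula
\begin{equation}\label{eq:voc}
X(t)=e^{Ct}X(0)+\int_0^te^{C\tau}E\vec f\big(X_M(t-\tau)\big)\,\mathrm d\tau
\end{equation}
shows that $X$ is nonnegative and bounded.

\emph{Step II -- The only possible limit.}
Suppose that $X_M(t)\to y$. By (\ref{eq:voc}) the whole state converges, and its limit must be an equilibrium. Eliminating $X_1,\ldots,X_{M-1}$ from $F(X)=0$ gives
\[
f(y_i)-By_i=(B/b_k)(Ay)_i,\qquad i=1,\ldots,N.
\]
At a largest entry of $y$ the right hand side is nonnegative by (\ref{eq:A}), so $\max_iy_i\leq x_0$. At a smallest entry it is nonpositive, so $\min_iy_i\geq x_0$. Hence $X(t)$ tends to the equilibrium $X^*$ given by $X_M^*=x_0\vec1$ and $X^*_{m-1}=b_mX_m^*$.

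\emph{Step III -- The limit is almost never approached.}
By Lemma~\ref{le:root} there is a $\lambda$ with $q(\lambda)=-\sigma$ and $\re\lambda>0$. Put $v_M=\vec1$ and $v_{m-1}=(\lambda+b_m)v_m$ for $m=M,\ldots,2$. Then $Av_k=0$ and $(\lambda+b_1)v_1=-\sigma v_M$. So $(v_1,\ldots,v_M)$ is an eigenvector of $DF(X^*)$ with eigenvalue $\lambda$. By Lemma~\ref{le:null} and Step~II, $X_M$ converges only for a null set of initial states.
\end{IEEEproof}

\begin{remark}\label{re:index}
The wording of the definition in \cite{wang14} could also be read as asking for one component that serves almost all initial states at once. We do not claim this, and the criterion used there (isolated unstable equilibria and bounded solutions) does not imply it either. For example, the system on $\mathbb C^2$
\[
\dot z_1=z_1(1+j-|z_1|^2-2|z_2|^2),\qquad \dot z_2=z_2(1+j-|z_2|^2-2|z_1|^2)
\]
meets that criterion, but it has one attracting cycle with $z_1=0$ and another with $z_2=0$. Theorem~\ref{th:main} does give a fixed scalar output. When $X_M$ does not converge, the vectors $h$ for which $h^TX_M$ converges form a proper subspace of $\mathbb R^N$. By Fubini's theorem, for almost every $h$ the output $h^TX_M$ oscillates from almost every initial state.
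\end{remark}

\subsection{Biological insight}

The unstable mode in Step~III is the same in every cell. It creates no concentration differences, so diffusion cannot damp it. This is why $R$ contains no coupling parameter. When $R>1$, no exchange of the form (\ref{eq:A}), however strong or one-sided, can bring the whole population to rest from a set of initial states of positive measure.

\section{Oscillation period estimation based on harmonic balance}

\subsection{The harmonic balance problem}

Lemma~\ref{le:root} also gives a short derivation of the period estimate in \cite[Proposition~1]{wang14}. In this section we impose the coupling assumption of that paper.

\begin{assumption}\label{as:sym}
The coupling is symmetric and its graph is connected. Hence $A$ is diagonalizable, with eigenvalues $0=\upsilon_1<\upsilon_2\leq\ldots\leq\upsilon_N$.
\end{assumption}

As in \cite{wang14}, we consider only synchronized profiles $x_{M,i}=\alpha+\beta\sin wt$, with $\alpha,\beta,w>0$. We keep the convention $f(x)=1$ for $x<0$, which matters only if $\beta>\alpha$. The describing functions of $f$ are the real numbers
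\[
\xi=\frac1{2\pi\alpha}\int_{-\pi}^{\pi}f(\alpha+\beta\sin t)\,\mathrm dt,\qquad
\eta=\frac1{\pi\beta}\int_{-\pi}^{\pi}f(\alpha+\beta\sin t)\sin t\,\mathrm dt .
\]
The linear part of (\ref{eq:net}) has transfer matrix $H(s)=(sI+b_kI+A)^{-1}/\prod_{m\neq k}(s+b_m)$.

\begin{problem}\label{pr:hb}
Find a synchronized profile for which
\begin{equation}\label{eq:hb}
(I-\xi H(0))\vec1=0,\qquad (I-\eta H(jw))\vec1=0,
\end{equation}
and for which $G_0=(I-\xi H)^{-1}H$ and $G_1=(I-\eta H)^{-1}H$ are marginally stable. This means that their only poles with $\re s\geq0$ are simple poles at $0$ and at $\pm jw$, respectively.
\end{problem}

\subsection{Oscillation period of the coupled oscillators}

For $\upsilon\geq0$ let $q_\upsilon(s)=(s+b_k+\upsilon)\prod_{m\neq k}(s+b_m)$, so that $q_0=q$.

\begin{lemma}\label{le:mod}
Suppose that $\upsilon\geq0$, $\re s\geq0$, and $q_\upsilon(s)=-\kappa<0$. Then $\kappa\geq\kappa_0$, with equality only if $\upsilon=0$ and $s=\pm j\mu$.
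\end{lemma}

\begin{IEEEproof}
By conjugation we may assume $\omega=\im s\geq0$. The factors of $q_\upsilon(s)$ are $c_m+j\omega$ with $c_m\geq b_m$. Their product is negative, so $\sum_m\arctan(\omega/c_m)\geq\pi$, and (\ref{eq:mu}) gives $\omega\geq\mu$. Hence $\kappa=\prod_m\sqrt{\omega^2+c_m^2}\geq\kappa_0$. Equality requires $\omega=\mu$ and $c_m=b_m$ for all $m$.
\end{IEEEproof}

\begin{proposition}\label{pr:period}
Under Assumption~\ref{as:sym}, a synchronized profile solves Problem~\ref{pr:hb} if and only if $w=\mu$, $\xi=B$, and $\eta=-\kappa_0$. If $R>1$, such a profile exists (possibly with $\beta>\alpha$).
\end{proposition}

\begin{IEEEproof}
Since $H(s)\vec1=\vec1/q(s)$, equations (\ref{eq:hb}) say that $\xi=B$ and $\eta=q(jw)$. Diagonalizing $A$ shows that the poles of $G_0$ and $G_1$ are the roots of $q_{\upsilon_i}-\xi$ and of $q_{\upsilon_i}-\eta$, for $i=1,\ldots,N$. For $i=1$, all roots with $\re s\geq0$ are simple, because $q'/q=\sum_m1/(s+b_m)$ has positive real part there.

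For $\re s\geq0$ we have $|q_\upsilon(s)|\geq B$, with equality only at $s=\upsilon=0$. So $G_0$ is marginally stable when $\xi=B$, as observed in \cite{wang14}. Now let $\eta=q(jw)$. If $w=\mu$, then $\eta=-\kappa_0$, and $G_1$ is marginally stable by Lemma~\ref{le:mod}. If $w\neq\mu$, then either $\eta>B$ or, by Lemma~\ref{le:mod}, $\eta<-\kappa_0$. In the first case $q-\eta$ has a positive real root. In the second it has a root with positive real part by Lemma~\ref{le:root}. This proves the equivalence.

Finally let $R>1$. The equation $\xi=B$ reads $\int_{-\pi}^{\pi}f(\alpha+\beta\sin t)\,\mathrm dt=2\pi B\alpha$. Since $f$ is positive, $C^1$, and nonincreasing, it has a unique solution $\alpha(\beta)>0$, continuous in $\beta\geq0$, with $\alpha(0)=x_0$. Along this curve $\eta$ tends to $-\sigma<-\kappa_0$ as $\beta\to0$, and to $0$ as $\beta\to\infty$. So it takes the value $-\kappa_0$.
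\end{IEEEproof}

The resulting estimate of the collective period is $2\pi/\mu$, whatever the coupling strengths. As in \cite{wang14}, this is a statement about the harmonic balance approximation and not about the exact period.

\section{Numerical example}

We illustrate Theorem~\ref{th:main} with an example that also explains why we do not reprove \cite[Theorem~2]{wang14}. That statement asserts that stable synchronized oscillations, where synchronization means $x_{M,i}-x_{M,l}\to0$ for all $i$ and $l$, require
\begin{equation}\label{eq:sync}
\frac{Nz_0}{N-1}<\sqrt{\mu_2^2+(b_k+\upsilon_2)^2}\prod_{m\neq k}\sqrt{\mu^2+b_m^2}.
\end{equation}
Here $z_0=\max_{x>0}|f'(x)|$, and $\mu_2\geq\mu$ solves (\ref{eq:mu}) with $b_k$ replaced by $b_k+\upsilon_2$.

Take $N=2$, $M=10$, $p=4$, and $b_m=b=2^{-1/10}$. Then $B=1/2$, $x_0=\sigma=1$, and $R=2\cos^{10}(\pi/10)>1.2$. So almost every solution oscillates. Since $z_0\geq\sigma=1$, we can choose $a_{1,2}=a_{2,1}=\upsilon_2/2>0$ so that $b^9(b+\upsilon_2)=1.05z_0$.

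A standard small-gain estimate shows that this network synchronizes. Put $c_k=b+\upsilon_2$ and $c_m=b$ for $m\neq k$. Choose $\varepsilon\in(0,b)$ with $\prod_m(c_m-\varepsilon)\geq z_0$, and let
\[
W=\sum_{m=1}^{M}|x_{m,1}-x_{m,2}|\prod_{l<m}(c_l-\varepsilon).
\]
By (\ref{eq:net}), the upper right derivative of $W$ is at most
\[
-\varepsilon W+\Big(z_0-\prod_{m=1}^M(c_m-\varepsilon)\Big)|x_{M,1}-x_{M,2}|\leq-\varepsilon W .
\]
So the synchronization manifold is globally exponentially stable.

On the other hand, the definition of $\mu_2$ gives $\arctan(\mu_2/c_m)\leq\arctan(\mu_2/b)<\pi/9$ for every $m$. The right hand side of (\ref{eq:sync}), even with $\mu$ replaced by $\mu_2$, is therefore at most $1.05z_0\sec^{10}(\pi/9)<1.96z_0$. The left hand side is $2z_0$. Hence (\ref{eq:sync}) is not necessary. Theorem~\ref{th:main} and Proposition~\ref{pr:period} do not depend on it.

\section{Conclusions}

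We gave a self-contained proof that a diffusively coupled network of identical negative cyclic feedback loops is Y-oscillatory when $R>1$, for arbitrary nonnegative coupling strengths. A logarithmic derivative supplies an unstable eigenvalue, and a quadratic form shows that the convergent solutions start in a null set. For symmetric connected coupling, the same root lemma and a comparison of moduli identify $\mu$ as the only frequency that solves the synchronized harmonic balance problem.

\end{document}
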